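\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ELBO}{\mathsf{ELBO}}
\newcommand{\SG}{\mathsf{SphGrad}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Reparameterization Gradient with Dimension-Free Variance\\ for Measurable Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an unbiased reparameterization gradient for models whose densities are only measurable. Lee, Yu and Yang showed how to remove the bias of the reparameterization trick for piecewise smooth models by adding surface integrals over the discontinuities. These integrals need regular boundaries, and the variance of their estimates grows with the number of boundaries. We instead average the model over a random two-dimensional sphere in noise space and then differentiate. Under moment conditions, the derivative always exists in mean square and is unbiased. For the mean of a Gaussian variational distribution, its total variance is at most the variance of the scalar log importance weight, whatever the dimension and the discontinuities. A related bound holds for general reparameterizations. Spheres of dimension $2m$ give dimension-free variance for derivatives of order $m$, which covers the full covariance gradient, and no model-independent average over sets of smaller dimension can do so. For programs with polynomial branch conditions of degree $D$, we give a finite first-order estimator that evaluates and differentiates the polynomial part of the program at just $(D+1)^2$ points, regardless of the number of branches.
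\end{abstract}

\section{Introduction}

Stochastic variational inference fits a distribution to a posterior by following noisy gradients of the evidence lower bound. Its speed depends on the variance of those gradients. The score estimator~\cite{Williams} applies to almost any model, but in $n$ dimensions its variance is typically $n$ times that of the log importance weight. The reparameterization trick~\cite{Kingma,Rezende} often does much better, but it is biased when the density of the model jumps, as it does in probabilistic programs with branches.

Lee, Yu and Yang~\cite{LYY} identified this bias. Their main theorem writes the gradient for a piecewise smooth model as a reparameterization term plus integrals over the $(n-1)$-dimensional boundaries between the pieces. They estimate these integrals when the boundaries are hyperplanes. The theorem has no meaning for rough boundaries, and it does not control variance. Indeed, on a simple model with $n$ hyperplanes, their estimator and the score estimator both have variance of order $n$ (Section~\ref{sec:eval}).

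In this paper we prove a gradient formula that needs no boundaries and comes with a variance bound. We draw three independent Gaussian noise vectors, average the log importance weight over all their unit-norm linear combinations, and differentiate the average. For a piecewise smooth model, the result is a two-dimensional integral plus integrals along curves, and its expectation is the formula of~\cite{LYY}. But it also exists for models with infinitely many regions, fractal boundaries, or no point of continuity. For the mean of a Gaussian, its second moment is \emph{equal} to the second moment of the odd part of the log importance weight. Neither the dimension nor the number, area or curvature of the boundaries appears.

We extend this result to derivatives of every order, and show that two dimensions of averaging per derivative are necessary. Finally, we turn the first-order formula into a finite unbiased estimator for polynomial branch conditions, whose boundaries may be singular or tangent to each other. Its number of passes through the $n$-dimensional part of the program depends only on the degree. The remaining work takes place on the sphere.

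\section{Variational Inference and Boundary-Corrected Gradient}
\label{sec:background}

We first fix notation and recall the result that we improve.

Let $r(z)=p(x^0,z)$ be the joint density of a model at an observation $x^0$, with latent variable $z\in\R^n$. Given variational densities $q_\theta$ with $\theta\in\R^d$, the objective is
\[
\ELBO_\theta=\E_{q_\theta(z)}\Big[\log\frac{r(z)}{q_\theta(z)}\Big].
\]
A reparameterization represents $q_\theta$ as the law of $f_\theta(\eps)$ for $\eps\sim q$. We take $q$ to be the standard normal density on $\R^n$. Noise with independent coordinates and smooth positive densities reduces to this case through quantile maps. As in~\cite{LYY}, the velocity matrix is
\[
V_\theta(\eps)=-\big[(\partial_\eps f_\theta)^{-1}\partial_\theta f_\theta\big]^\top\in\R^{d\times n},
\quad\text{so that}\quad
\nabla_\theta(\varphi\circ f_\theta)=-V_\theta\nabla_\eps(\varphi\circ f_\theta)
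\]
for smooth $\varphi$. We fix the point $\theta$ at which the gradient is wanted, write $V=V_\theta$, and denote the log importance weight by
\[
\ell(z)=\log\frac{r(z)}{q_\theta(z)},\qquad h(\eps)=\ell(f_\theta(\eps)).
\]

Suppose that $h$ is piecewise smooth, and jumps by $J$ when a surface $\Gamma$ is crossed in the direction of its unit normal $\nu$. Then Theorem~1 of~\cite{LYY} reads
\begin{equation}\label{eq:lyy}
\nabla_\theta\ELBO_\theta=-\E[V\nabla h]-\int_\Gamma J\,V\nu\;q\,d\Hd^{n-1},
\end{equation}
where $\Hd^s$ is Hausdorff measure. Here we have merged the two sides of each boundary and, following~\cite{Roeder}, dropped the mean-zero term $\nabla_\theta\log q_\theta$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|X\|_p=(\E|X|^p)^{1/p}$, and $\Var X=\E|X-\E X|^2$. Variance is thus \emph{summed} over coordinates. A function $\varphi\in L^2(q)$ has an orthogonal Hermite expansion $\varphi=\sum_{j\ge0}\varphi^{(j)}$, with $\varphi^{(j)}$ of degree $j$. A random function is \emph{differentiable in mean square} if it is Fr\'echet differentiable as a map into $L^2$. Such derivatives commute with expectation.

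\section{Reparameterization for Measurable Models}
\label{sec:result}

Our main result is a reparameterization gradient that assumes no regularity of $r$. It uses two conditions, which must hold on some closed ball $\Theta$ centred at $\theta$.

The first concerns only the variational family. The map $f$ is jointly $C^2$, each $f_{\theta'}$ is a diffeomorphism from $\R^n$ onto a fixed open set $Z$, and $\mathrm{KL}(q_{\theta'}\|q_\theta)=o(|\theta'-\theta|)$. Also, the quantity
\[
\kappa_{\theta'}=\Big\|\,\sup_{|a|=1}|V_{\theta'}^\top a|+\sup_{|a|=1}|\nabla_\eps(V_{\theta'}^\top a)|\,\Big\|_4
\]
is bounded on $\Theta$. The second concerns the model: $\ell$ is Borel measurable and $\sup_{\theta'\in\Theta}\E_{q_{\theta'}}|\ell|^5<\infty$.

Let $G\in\R^{n\times3}$ have independent standard normal entries, and let $\sigma$ be the uniform probability measure on the unit sphere $\Sp^2\subset\R^3$. For each $u\in\Sp^2$, the vector $Gu$ has density $q$.

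\begin{theorem}\label{thm:main}
Under the two conditions above, the random function
\[
\Phi(\theta')=\int_{\Sp^2}\ell\big(f_{\theta'}(Gu)\big)\,\sigma(du)
\]
is continuously differentiable in mean square near $\theta$. Its derivative $\SG_\theta=\nabla\Phi(\theta)$ has the following properties.
\begin{enumerate}
\item[(a)] $\E[\SG_\theta]=\nabla_\theta\ELBO_\theta$.
\item[(b)] $\|\SG_\theta\|_2\le c\,\kappa_\theta\,\|h-\E h\|_4$, where $c$ is an absolute constant.
\item[(c)] If $f_\theta(\eps)=C(\theta+\eps)$ for a fixed invertible matrix $C$, then
\[
\E|\SG_\theta|^2=\E\Big[\Big(\frac{h(\eps)-h(-\eps)}2\Big)^2\Big],
\qquad
\Var\SG_\theta=\sum_{j=3,5,7,\dots}\|h^{(j)}\|_2^2\le\Var h .
\]
\end{enumerate}
\end{theorem}

Part (c) says that one sphere estimates the entire gradient vector at least as accurately as one sample estimates the number $\ELBO_\theta$. If the posterior is Gaussian, the variance is zero at every $\theta$. Part (b) covers nonlinear reparameterizations such as normalizing flows. There the model enters through a single moment, and the dimension enters only through $\kappa_\theta$. For example, take a mean-field Gaussian with parameters $(\mu_i,\log s_i)$. The two suprema in $\kappa_\theta$ are $\max_i(s_i^{-2}+\eps_i^2)^{1/2}$ and $1$, so $\kappa_\theta^2=O(\max_i s_i^{-2}+\log 2n)$.

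The reason for (c) is a cancellation. Differentiation multiplies the squared norm of $h^{(j)}$ by $j$ and lowers its degree to $j-1$. Averaging over the sphere then multiplies it by $\E(u\cdot u')^{j-1}$, for independent $u,u'\sim\sigma$. Since $u\cdot u'$ is uniform on $[-1,1]$, this factor is $1/j$ for odd $j$ and zero for even $j$. All theorems are proved in the supplementary material.

Larger spheres pay for more derivatives.

\begin{theorem}\label{thm:higher}
Let $m\ge1$, and let $h\in L^p(q)$ for some $p>2$. Let $G\in\R^{n\times(2m+1)}$ be standard normal and $\sigma$ uniform on $\Sp^{2m}$. Then $\Phi_m(t)=\int h(Gu+t)\,\sigma(du)$ is $m$ times continuously differentiable in mean square on $\R^n$. The tensor $\nabla^m\Phi_m(0)$ is unbiased for $\nabla_t^m\,\E h(\eps+t)|_{t=0}$, and
\begin{equation}\label{eq:higher}
\E|\nabla^m\Phi_m(0)|^2=\sum_{j=m,m+2,\dots}w_{m,j}\|h^{(j)}\|_2^2,
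\qquad
w_{m,j}=\prod_{i=1}^m\frac{(2i-1)(j-m+i)}{j-m+2i-1}.
\end{equation}
The term $j=m$ is the squared norm of the mean, and $m!\le w_{m,j}\le(2m-1)!!$. In particular, the second moment is at most $(2m-1)!!\,\Var h$.
\end{theorem}

The case $m=2$ gives the covariance gradient. Let $q_\theta=\mathcal N(\mu,\Sigma)$ with $\Sigma=CC^\top$ and $h(\eps)=\ell(\mu+C\eps)$. The Gaussian density satisfies $\nabla_\Sigma q_\theta=\frac12\nabla_\mu^2q_\theta$, which is Price's identity. Hence $\frac12\nabla^2\Phi_2(0)$ is unbiased for $C^\top(\nabla_\Sigma\ELBO)C$. Its variance, summed over all $n^2$ entries, is at most $\frac34\Var h$.

One might hope that a line, a circle or some other curve could replace $\Sp^2$. The next proposition rules this out. It applies to every weighted averaging scheme chosen independently of the model, and it uses only models $r=q\,e^h$ with finitely many parallel affine boundaries.

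\begin{proposition}\label{prop:lower}
Let $\omega$ be a random finite measure on $\R^n$ with $\E\,\omega(\R^n)^2<\infty$, and let $m\ge1$. Suppose that there is a constant $c_0$ with the following property. For every $h(\eps)=\ind{a\cdot\eps\in I}$, where $a\in\R^n$ and $I$ is a finite union of bounded intervals, $\Phi_h(t)=\int h(\eps+t)\,\omega(d\eps)$ is $m$ times differentiable in mean square and $\|\nabla^m\Phi_h(0)\|_2\le c_0$. Then, almost surely, $\omega$ vanishes on every Borel set of Hausdorff dimension less than $\min(2m,n)$.
\end{proposition}

\begin{proof}
The class of functions $h$ is closed under translation, so $\|\nabla^m\Phi_h(t)\|_2\le c_0$ for all $t$. Let $\Delta_t$ be the difference operator with step $t$. Applying the mean value inequality $m$ times gives
\[
\|\Delta_t^m\Phi_h(0)\|_2\le c_0|t|^m .
\]
By dominated convergence, this also holds for $h(\eps)=\ind{\cos(\xi\cdot\eps+\alpha)>s}$. Integrating over $s\in(-1,1)$ gives the same bound, with $2c_0$, for $h(\eps)=\cos(\xi\cdot\eps+\alpha)$. With $\widehat\omega(\xi)=\int e^{i\xi\cdot\eps}\omega(d\eps)$, we obtain
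\[
|e^{i\xi\cdot t}-1|^{2m}\;\E|\widehat\omega(\xi)|^2\le8c_0^2|t|^{2m}.
\]
Letting $t\to0$ along $\xi$ yields $\E|\widehat\omega(\xi)|^2\le8c_0^2|\xi|^{-2m}$. Also $\E|\widehat\omega(\xi)|^2\le\E\,\omega(\R^n)^2$. So for $0<s<\min(2m,n)$, the Fourier formula for the $s$-energy gives
\[
\E\iint|x-x'|^{-s}\,\omega(dx)\,\omega(dx')=c_{n,s}\int|\xi|^{s-n}\,\E|\widehat\omega(\xi)|^2\,d\xi<\infty .
\]
A measure of finite $s$-energy vanishes on Borel sets of dimension less than $s$ (see~\cite[Chapters 8 and 12]{Mattila} for both facts). Apply this to all rational $s$ in the range.
\end{proof}

The set $G\,\Sp^{2m}$ has dimension $\min(2m,n)$, so Theorem~\ref{thm:higher} meets this lower bound for all $m$ and $n$.

We now turn to computing $\SG_\theta$. When the model has boundaries, only their intersections with the sphere matter. Let $\Gamma$ be a countable disjoint union of Borel subsets of $C^1$ hypersurfaces, with a Borel unit normal $\nu$. For $u\in\Sp^2$ with $Gu\in\Gamma$, put
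\[
P_u=I-uu^\top,\qquad \rho(G,u)=|P_uG^\top\nu(Gu)|,
\]
and let $\Gamma_G=\{u: Gu\in\Gamma,\ \rho(G,u)>0\}$. This set is a countable union of pieces of curves.

\begin{theorem}\label{thm:curve}
In the setting of Theorem~\ref{thm:main}, suppose that the distributional gradient of $h$ is the locally finite measure $\nabla h\,d\eps+J\nu\,\Hd^{n-1}|_\Gamma$, and that both integrals in~\eqref{eq:lyy} converge absolutely. Then, almost surely,
\begin{equation}\label{eq:curve}
\SG_\theta=-\int_{\Sp^2}(V\nabla h)(Gu)\,\sigma(du)
-\frac1{4\pi}\int_{\Gamma_G}\frac{(J\,V\nu)(Gu)}{\rho(G,u)}\,\Hd^1(du).
\end{equation}
The expectations of the two terms are the two terms of~\eqref{eq:lyy}.
\end{theorem}

The gradient of $h$ has this form whenever $r=\sum_{k=1}^K\ind{z\in R_k}\,r_k$, with positive $C^1$ functions $r_k$ and a partition into sets $R_k$ of locally finite perimeter~\cite[Chapter 3]{AFP}. For such models, Theorem~\ref{thm:main}(a) reduces to~\eqref{eq:lyy}.

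We can evaluate~\eqref{eq:curve} with few passes through the model, because a polynomial restricted to the sphere has few coefficients. Assume from now on that $f_{\theta'}$ is affine in $\eps$ for every $\theta'$, and that
\[
\ell(z)=\Lambda(y(z)),
\]
where $y:\R^n\to\R^N$ is a polynomial map of degree at most $D$, given by a program. The first $L$ coordinates of $y$ are the branch conditions. That is, $\Lambda(y)=\Lambda_s(y)$ for $s=(\ind{y_l>0})_{l\le L}$, and each $\Lambda_s$ is in $C^1(\R^N)$. We assume that each of $y_1,\dots,y_L$ is nonconstant and square-free. Their zero sets may be singular or tangent, and may share components. For $D\ge2$, the quadratic $\log q_\theta$ can be taken as one of the coordinates of $y$.

Polynomials of degree at most $D$ on $\Sp^2$ form a space of dimension $(D+1)^2$. Fix interpolation nodes $u_1,\dots,u_{(D+1)^2}$ for this space, with Lagrange basis $b_j$. Given $M\ge1$, the estimator proceeds as follows.
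\begin{enumerate}
\item Draw $G$ and evaluate $y$ at the points $f_\theta(Gu_j)$. This determines
\[
Y(u):=y(f_\theta(Gu))=\sum_jb_j(u)\,y(f_\theta(Gu_j))\qquad\text{for all }u\in\Sp^2 .
\]
\item For $i=1,\dots,M$, independently draw a uniform point $v_i\in\Sp^2$ and a uniform great circle. Let $X_i$ be the set of points of this circle at which some $Y_l$ with $l\le L$ vanishes. For $u\in X_i$, let $l(u)$ be the least such index. Let $J(u)$ be the limit of $\Lambda\circ Y$ along the circle from the side $Y_{l(u)}>0$, minus the limit from the other side.
\item With $e_l$ the standard basis of $\R^N$ and $\nabla_u$ the gradient on the sphere, compute
\[
c_j=\frac1M\sum_{i=1}^M\Big(b_j(v_i)\,\nabla\Lambda(Y(v_i))
+\frac14\sum_{u\in X_i}\frac{b_j(u)\,J(u)}{|\nabla_uY_{l(u)}(u)|}\,e_{l(u)}\Big).
\]
\item Holding the $c_j$ fixed, return $\widehat{\SG}_\theta=\nabla_\theta\sum_jc_j\cdot y(f_\theta(Gu_j))$.
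\end{enumerate}

Steps 1 and 4 take $(D+1)^2$ forward and reverse passes through $y\circ f_\theta$. Steps 2 and 3 use neither $G$ nor the program for $y$. They solve $ML$ trigonometric polynomial equations of degree at most $D$, evaluate some $\Lambda_s$ or its gradient at most $M(1+4LD)$ times, and do arithmetic polynomial in $M,L,D,N$. We treat real arithmetic and univariate root finding as exact.

\begin{theorem}\label{thm:finite}
For such a model, the gradient of $h$ has the form required in Theorem~\ref{thm:curve}. Assume the two conditions of Theorem~\ref{thm:main}, and that the right side below is finite. Then $\E[\widehat{\SG}_\theta]=\nabla_\theta\ELBO_\theta$ for every $M$, and
\[
\Var\widehat{\SG}_\theta\le\Var\SG_\theta+\frac1M\Big(\E|V\nabla h|^2+\sqrt{\tfrac\pi8}\,LD\int_\Gamma J^2|V\nu|^2q\,d\Hd^{n-1}\Big).
\]
If $|J|\,|V\nu|\le\beta$ on $\Gamma$, the second term in parentheses is at most $\beta^2L^2D^2/4$.
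\end{theorem}

In the setting of Theorem~\ref{thm:main}(c), with jumps at most $\beta$, the choice $M=L^2D^2$ therefore gives variance at most $\Var h+\E|\nabla h|^2/M+\beta^2/4$. Increasing $M$ does not add passes through $y$.

\section{Analytical Evaluation}
\label{sec:eval}

We compare estimators on models for which the variances can be calculated. We have not run numerical experiments.

\paragraph{Benchmarks.}
Let $q_\theta=\mathcal N(\theta,I)$, $\theta=0$ and $r=q\,e^h$. We use three choices of $h$.
\begin{itemize}
\item \texttt{halfspace}: $h=\sgn\eps_1$. The gradient is $\sqrt{2/\pi}\,e_1$.
\item \texttt{parity}: $h=\prod_{l=1}^n\sgn\eps_l$, with $n\ge3$ odd. The gradient is zero.
\item \texttt{cubic}: $h=\prod_{l=1}^L\sgn y_l(\eps)$, with $L$ odd and arbitrary square-free homogeneous cubics $y_l$. We denote the gradient by $g$; it satisfies $|g|\le1$.
\end{itemize}

\begin{table}[ht]
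\centering
\begin{tabular}{lccc}
\toprule
Estimator & \texttt{halfspace} & \texttt{parity} & \texttt{cubic}\\
\midrule
Score, $h(\eps)\eps$ & $n-2/\pi$ & $n$ & $n-|g|^2$\\
Boundary sampling~\cite{LYY}, one point per hyperplane & $0$ & $2n/\pi$ & not applicable\\
$\SG_\theta$ & $1-2/\pi$ & $1$ & $1-|g|^2$\\
$\widehat{\SG}_\theta$ with $M=L^2D^2$ & $\le2$ & $\le2$ & $\le2$\\
\bottomrule
\end{tabular}
\caption{Total variance. The last row uses $4$, $4$ and $16$ evaluations of $y$, respectively. The entries are not normalized by running time.}
\label{tab:var}
\end{table}

\paragraph{Results.}
Each $h$ is odd and has absolute value one almost everywhere. This gives the first row of Table~\ref{tab:var} directly, and the last two rows by Theorems~\ref{thm:main}(c) and~\ref{thm:finite}. Boundary sampling is exact on \texttt{halfspace}. On \texttt{parity}, each of its $n$ coordinates is $\pm\sqrt{2/\pi}$ with a fair sign.

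The \texttt{halfspace} model also shows the threshold of Proposition~\ref{prop:lower}. Formula~\eqref{eq:curve} gives $\SG_\theta=e_1/|G^\top e_1|$ with $G^\top e_1$ standard normal in $\R^3$, and this has second moment one. Replacing the sphere by a circle gives $2e_1/(\pi|G^\top e_1|)$ with $G^\top e_1$ standard normal in $\R^2$. That estimator has the correct mean and infinite variance.

\section{Related Work}

The closest work is~\cite{LYY}, from which we take the problem, the matrix $V$ and formula~\eqref{eq:lyy}. Boundary corrections have since been automated for restricted classes of nonlinear conditions~\cite{Teg,Potto}, and developed for financial payoffs~\cite{Lakshtanov}. Scheffler \emph{et al.}~\cite{Scheffler} prove such a formula for randomized smoothing with finitely many discontinuity surfaces. They also give an estimator that does not need the surfaces, but at a discontinuity it has the asymptotic variance of the score estimator. Generalized likelihood ratio methods~\cite{Peng,RenFu} convert boundary terms into volume terms under nondegeneracy assumptions. Smoothing the branches~\cite{Khajwal,Wagner} covers a broad class of programs, at the price of a bias that shrinks only as the variance grows. To our knowledge, none of these works bounds the variance of an unbiased gradient uniformly in both the dimension and the discontinuities. Estimators based on Price's identity are analysed for smooth models in~\cite{Kim}.

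Integrating out some randomness before differentiating is the idea of conditional Monte Carlo~\cite{FuHu}. Preintegration in one variable smooths a jump under a monotonicity condition~\cite{Griewank}, and can fail to do so without it~\cite{Gilbert}. Fiber Monte Carlo~\cite{Fiber} differentiates integrals over random segments. Theorem~\ref{thm:higher} and Proposition~\ref{prop:lower} determine how many dimensions must be integrated out when nothing is assumed about the discontinuities.

The analytic mechanism has classical relatives. In a fixed Euclidean space, integration over $k$-planes gains $k/2$ derivatives in $L^2$~\cite{Falconer,Strichartz}. Averages along diffusion paths are also regularizing~\cite{KV,Davie}. Our contributions are the exact dimension-free identity for Gaussian spheres, its extension to general reparameterizations, and the resulting estimator. The proof of Proposition~\ref{prop:lower} uses the standard energy method. Gaussian circles go back to Maurey and Pisier~\cite{Pisier}. Counting the zeros of a polynomial on them is due to Kane~\cite{Kane}, whose surface area bound reappears in the proof of Theorem~\ref{thm:finite}.

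\section{Conclusion}

We have shown that averaging over a random two-dimensional sphere makes the reparameterization trick valid for measurable models, with a variance bound that ignores the geometry of the discontinuities. For Gaussian means and covariances the bounds are dimension-free, and the number of averaging dimensions is optimal at each order.

Our computational results are narrower than our analytic ones. For a general measurable model, and for derivatives of order two or more, the variance bounds refer to exact integrals over the sphere, whose cost we have not bounded. The finite estimator is first-order, and its work on the sphere grows polynomially with the number of branches. A finite version of the covariance estimator is a natural next step.

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:higher}}

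For standard normal $G\in\R^{n\times(2m+1)}$, define
\[
(A_m\varphi)(G)=\int_{\Sp^{2m}}\varphi(Gu)\,\sigma(du).
\]
By Fubini's theorem and Jensen's inequality, $A_m$ is well defined on $L^p(q)$ for $p\ge1$, has norm one, and preserves expectations.

We use two standard facts about Hermite expansions~\cite[Chapter 1]{Nualart}. First, if $\eps,\eps'$ are jointly Gaussian standard normal vectors with cross-covariance $\tau I$, then $\E[\varphi(\eps)\cdot\varphi(\eps')]=\sum_j\tau^j\|\varphi^{(j)}\|_2^2$. Second, if $\varphi$ is a polynomial or lies in $C_c^\infty$, then for $j\ge i$,
\begin{equation}\label{eq:hermite}
(\nabla^i\varphi)^{(j-i)}=\nabla^i\varphi^{(j)},\qquad
\|\nabla^i\varphi^{(j)}\|_2^2=\frac{j!}{(j-i)!}\,\|\varphi^{(j)}\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:mult}
For every $\varphi\in L^2(q)$ with values in a Euclidean space,
\[
\|A_m\varphi\|_2^2=\sum_{j\ \mathrm{even}}\lambda_{m,j}\|\varphi^{(j)}\|_2^2,
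\qquad
\lambda_{m,j}=\prod_{i=1}^m\frac{2i-1}{j+2i-1}.
\]
\end{lemma}

\begin{proof}
The vectors $Gu$ and $Gu'$ have cross-covariance $(u\cdot u')I$. Hence
\[
\|A_m\varphi\|_2^2=\sum_j\E[\tau^j]\,\|\varphi^{(j)}\|_2^2,
\]
where $\tau=u\cdot u'$ for independent $u,u'\sim\sigma$. The density of $\tau$ on $[-1,1]$ is proportional to $(1-\tau^2)^{m-1}$. So the odd moments vanish. For even $j$, the moment is the ratio of beta functions $\mathrm B(\frac{j+1}2,m)/\mathrm B(\frac12,m)$, which equals $\lambda_{m,j}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:higher}]
For $\varphi\in C_c^\infty$ and $0\le i\le m$, put $T_i\varphi=A_m\nabla^i\varphi$. By Lemma~\ref{lem:mult} and~\eqref{eq:hermite},
\begin{equation}\label{eq:T}
\|T_i\varphi\|_2^2=\sum_{j=i,i+2,\dots}\frac{j!}{(j-i)!}\,\lambda_{m,j-i}\,\|\varphi^{(j)}\|_2^2 .
\end{equation}
For $i=m$ the coefficient is $w_{m,j}$. Each ratio $(j-m+i)/(j-m+2i-1)$ in its definition is nondecreasing in $j$ and at most one. Therefore $m!=w_{m,m}\le w_{m,j}\le(2m-1)!!$. For $1\le i<m$ the coefficient is at most $w_{i,j}$, because $\lambda_{m,j-i}\le\lambda_{i,j-i}$. For $i=0$ it is at most one.

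Thus every $T_i$ extends to a bounded operator on $L^2(q)$. The extension satisfies~\eqref{eq:T}. It also satisfies $|\E T_m\varphi|^2=m!\,\|\varphi^{(m)}\|_2^2$, since this holds on $C_c^\infty$ by~\eqref{eq:hermite}.

Choose $h_k\in C_c^\infty$ converging to $h$ in $L^p(q)$. We have
\[
\|(h_k-h)(\cdot+t)\|_2^2=\E\big[(h_k-h)^2e^{t\cdot\eps-|t|^2/2}\big],
\]
which tends to zero locally uniformly in $t$ by H\"older's inequality, as $p>2$. The maps $t\mapsto A_m[h_k(\cdot+t)]$ are smooth in mean square, with $i$-th derivatives $T_i[h_k(\cdot+t)]$. For $i\le m$ these converge in $L^2$ to $T_i[h(\cdot+t)]$, locally uniformly in $t$. Hence $\Phi_m$ is $C^m$ in mean square and $\nabla^m\Phi_m(0)=T_mh$, which gives~\eqref{eq:higher}. Unbiasedness follows from $\E\Phi_m(t)=\E h(\eps+t)$.
\end{proof}

For general reparameterizations we need Meyer's inequality for the Gaussian divergence $\delta U=\eps\cdot U-\dv U$~\cite[Proposition 1.5.4]{Nualart}. For $1<p<\infty$, there is a constant $c_p$ such that every $C^1$ vector field $U$ on $\R^n$ with $U,\nabla U\in L^p(q)$ satisfies
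\[
\|\delta U\|_p\le c_p\big(\|U\|_p+\|\nabla U\|_p\big).
\]
The inequality holds on infinite-dimensional Gaussian space, so $c_p$ does not depend on $n$.

\begin{lemma}\label{lem:B}
For $\theta'\in\Theta$, the operator $B_{\theta'}\varphi=-A_1[V_{\theta'}\nabla\varphi]$ on $C_c^1(\R^n)$ extends to $L^4(q)$, with
\[
\|B_{\theta'}\varphi\|_2\le3c_{4/3}\,\kappa_{\theta'}\|\varphi\|_4 .
\]
The extension maps constants to zero.
\end{lemma}

\begin{proof}
We omit the subscript $\theta'$. Let $\varphi\in C_c^1$ and $\chi=V\nabla\varphi$. Since $\lambda_{1,j}=1/(j+1)$, Lemma~\ref{lem:mult} and duality give
\[
\|A_1\chi\|_2\le\Big(\sum_j\frac{\|\chi^{(j)}\|_2^2}{j+1}\Big)^{1/2}=\sup_\psi\E[\chi\cdot\psi].
\]
The supremum is over polynomial maps $\psi:\R^n\to\R^d$ such that
\[
\sum_j(j+1)\|\psi^{(j)}\|_2^2=\|\psi\|_2^2+\|\nabla\psi\|_2^2\le1 .
\]
Fix such a $\psi$ and let $U=V^\top\psi$. Let $v$ be the function whose $L^4$ norm defines $\kappa$. Pointwise,
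\[
|U|\le v|\psi|,\qquad|\nabla U|\le v|\psi|+v|\nabla\psi|.
\]
H\"older's inequality with $\frac34=\frac14+\frac12$ gives $\|U\|_{4/3}+\|\nabla U\|_{4/3}\le3\kappa$. Integrating by parts,
\[
\E[\chi\cdot\psi]=\E[\nabla\varphi\cdot U]=\E[\varphi\,\delta U]\le3c_{4/3}\,\kappa\,\|\varphi\|_4 .
\]
This proves the bound, and the extension exists by density.

Now take $\zeta\in C_c^\infty$ equal to one near the origin. As $R\to\infty$, the functions $\zeta(\cdot/R)$ tend to $1$ in $L^4(q)$, while $\|B[\zeta(\cdot/R)]\|_2\le\kappa\sup|\nabla\zeta|/R\to0$. So $B1=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first find $\ell_k\in C_c^\infty(Z)$ with
\begin{equation}\label{eq:approx}
\sup_{\theta'\in\Theta}\|(\ell_k-\ell)\circ f_{\theta'}\|_4\to0 .
\end{equation}
The set $K_R=\{f_{\theta'}(\eps):\theta'\in\Theta,\ |\eps|\le R\}$ is a compact subset of $Z$. The truncation $\bar\ell_R=\ell\,\ind{|\ell|\le R}\,\ind{z\in K_R}$ satisfies
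\[
\E_{q_{\theta'}}|\ell-\bar\ell_R|^4\le R^{-1}\,\E_{q_{\theta'}}|\ell|^5+R^4\Pr(|\eps|>R),
\]
which tends to zero uniformly on $\Theta$. For fixed $R$, mollifications of $\bar\ell_R$ converge to it in $L^4(dz)$, with supports in a fixed compact subset of $Z$. The densities $q_{\theta'}(z)$ are jointly continuous, hence uniformly bounded on that set. This proves~\eqref{eq:approx}.

The function $\ell_k(f_{\theta'}(\eps))$ is jointly $C^1$. Its support in $\eps$ is bounded uniformly on $\Theta$, because $(\theta',z)\mapsto f_{\theta'}^{-1}(z)$ is continuous. So $\theta'\mapsto A_1[\ell_k\circ f_{\theta'}]$ is $C^1$ in mean square, and by the chain rule its derivative is $B_{\theta'}[\ell_k\circ f_{\theta'}]$. By~\eqref{eq:approx}, Lemma~\ref{lem:B} and the boundedness of $\kappa_{\theta'}$, these maps and their derivatives converge in $L^2$ uniformly on $\Theta$. Hence $\Phi$ is $C^1$ in mean square in the interior of $\Theta$, and
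\begin{equation}\label{eq:SB}
\SG_\theta=B_\theta h=B_\theta[h-\E h].
\end{equation}
Part (b) now follows from Lemma~\ref{lem:B}.

For (a), we have $\E\Phi(\theta')=\ELBO_{\theta'}+\mathrm{KL}(q_{\theta'}\|q_\theta)$, and the last term has derivative zero at $\theta$.

For (c), we have $\Phi(\theta+t)=\Phi_1(t)$, so Theorem~\ref{thm:higher} applies with $w_{1,j}=1$. Finally, $\sum_{j\ \mathrm{odd}}h^{(j)}$ is the odd part of $h$.
\end{proof}

\section{Proof of Theorem~\ref{thm:curve}}

For fixed $u\in\Sp^2$, the decomposition $G=(Gu)u^\top+GP_u$ is orthogonal, and its two parts are independent. We need the following formula of Kac--Rice type.

\begin{lemma}\label{lem:slice}
For every Borel function $F(G,u)\ge0$,
\[
\E\Big[\frac1{4\pi}\int_{\Gamma_G}\frac{F(G,u)}{\rho(G,u)}\,\Hd^1(du)\Big]
=\int_{\Sp^2}\int_\Gamma\E\big[F(xu^\top+GP_u,\,u)\big]\,q(x)\,\Hd^{n-1}(dx)\,\sigma(du).
\]
For fixed $x\in\Gamma$ and $u$, the variable $\rho(xu^\top+GP_u,u)$ is distributed as the length of a standard normal vector in $\R^2$.
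\end{lemma}

\begin{proof}
The variable in the last claim is $|P_uG^\top\nu(x)|$, and $P_uG^\top\nu(x)$ is standard normal in the plane $u^\perp$. In particular, it is almost surely nonzero.

For the formula, countable additivity lets us assume that $\Gamma\subset\{g=0\}$, where $g$ is $C^1$ with nonvanishing gradient on an open set. Put $\tilde g(G,u)=g(Gu)$. Where $Gu\in\Gamma$, we have
\[
|\nabla_G\tilde g|=|\nabla g(Gu)|,\qquad|\nabla_u\tilde g|=\rho(G,u)\,|\nabla g(Gu)| .
\]
The zero set of $\tilde g$ is a $C^1$ hypersurface in $\R^{n\times3}\times\Sp^2$. Its projections onto $G$ and $u$ have Jacobians $|\nabla_u\tilde g|/|\nabla\tilde g|$ and $|\nabla_G\tilde g|/|\nabla\tilde g|$, respectively. Let $F'\ge0$ vanish where $\nabla_u\tilde g=0$. The coarea formula for the two projections evaluates the integral of $F'/|\nabla\tilde g|$ over the hypersurface in two ways:
\[
\int\!\!\int_{\{u:\tilde g=0\}}\frac{F'}{|\nabla_u\tilde g|}\,d\Hd^1\,dG
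=\int_{\Sp^2}\int_{\{G:\tilde g=0\}}\frac{F'}{|\nabla_G\tilde g|}\,d\Hd^{3n-1}\,\Hd^2(du).
\]
Take $F'$ to be $F\,|\nabla g(Gu)|\,\ind{u\in\Gamma_G}/(4\pi)$ times the Gaussian density of $G$. The left side becomes the left side of the lemma. On the right, use the orthogonal coordinates $(Gu,GP_u)$. The restriction $\rho>0$ can be dropped by the first paragraph, and we obtain the right side of the lemma.
\end{proof}

Taking $F=|JV\nu|(Gu)$ shows that the curve term in~\eqref{eq:curve} is integrable. Splitting each coordinate into positive and negative parts shows that its mean is the surface term of~\eqref{eq:lyy}. The corresponding claims for the first term hold because $A_1$ preserves expectations.

It remains to identify the right side of~\eqref{eq:curve} with $\SG_\theta$. Let $\Psi\in C_c^\infty(\R^{n\times3})$, and put
\[
\psi(x)=\int_{\Sp^2}\E\big[\Psi(xu^\top+GP_u)\big]\,\sigma(du).
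\]
The function $\psi$ is smooth. It has compact support because $|xu^\top+GP_u|\ge|x|$. Moreover $\E[\Psi\,A_1\chi]=\E[\psi\chi]$ for all $\chi\in L^1(q)$. Writing $V_i$ for the $i$-th row of $V$, we get for $\varphi\in C_c^1$
\[
\E[\Psi\,(B_\theta\varphi)_i]=-\int q\psi\,V_i\cdot\nabla\varphi\,d\eps=\int\varphi\,\dv(q\psi V_i)\,d\eps .
\]
The first and last expressions are continuous in $\varphi\in L^4(q)$, so they agree for $\varphi=h$. The field $q\psi V_i$ is $C^1$ with compact support. By~\eqref{eq:SB} and the assumed form of the gradient of $h$,
\[
\E[\Psi\,\SG_\theta]=-\E[\psi\,V\nabla h]-\int_\Gamma\psi\,J\,V\nu\;q\,d\Hd^{n-1}.
\]
Apply Lemma~\ref{lem:slice} coordinatewise to $F=\Psi(G)\,(JV\nu)(Gu)$. It shows that this is also the expectation of $\Psi$ times the right side of~\eqref{eq:curve}. Since $\Psi$ is arbitrary, the two integrable random vectors agree almost surely. \qed

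\section{Proof of Theorem~\ref{thm:finite}}

\paragraph{The boundary.}
The polynomials $g_l=y_l\circ f_\theta$, for $l\le L$, are square-free of degree at most $D$. Let $Q$ be the product of their distinct irreducible factors, and let $\Gamma=\{Q=0,\ \nabla Q\ne0\}$. As $Q$ is square-free, the remaining set $\Gamma_0=\{Q=0,\ \nabla Q=0\}$ is algebraic of dimension at most $n-2$.

Each $g_l$ divides $Q$. So if $g_l$ vanishes at a point of $\Gamma$, then $\nabla g_l\ne0$ there, and $\{g_l=0\}$ coincides with $\Gamma$ nearby. Thus, near each point of $\Gamma$, the signs of all the $g_l$ are constant on each side of $\Gamma$.

The regions on which the sign pattern is constant have boundaries in $\{Q=0\}$, a set of locally finite $\Hd^{n-1}$ measure. Hence they have locally finite perimeter~\cite[Proposition 3.62]{AFP}. On each region, $h$ is the restriction of a $C^1$ function on $\R^n$. Since $\Hd^{n-1}(\Gamma_0)=0$, the Gauss--Green formula shows that the gradient of $h$ has the form required in Theorem~\ref{thm:curve}.

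\paragraph{The crossings.}
The image under $G$ of an independent great circle is a curve $t\mapsto\eps\cos t+\eps'\sin t$, with independent standard normal $\eps,\eps'$. The map from $(\eps,\eps',t)$ to this point is a submersion. By the parametric transversality theorem, the curve almost surely meets $\Gamma$ transversally and misses $\Gamma_0$, which is a finite union of manifolds of codimension at least two. So $X_i$ is almost surely the intersection of the $i$-th circle with $\Gamma_G$. Also, $J(u)$ is the jump of $h$ at $Gu$ in the direction $\nabla g_{l(u)}$. Each $g_l$ restricts almost surely to a nonzero trigonometric polynomial of degree at most $D$, so $\#X_i\le2LD$.

The spherical Crofton formula states that, for nonnegative or integrable $\phi$,
\begin{equation}\label{eq:crofton}
\E\Big[\sum_{u\in X_i}\phi(u)\,\Big|\,G\Big]=\frac1\pi\int_{\Gamma_G}\phi\,d\Hd^1 .
\end{equation}
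The length of a standard normal vector in $\R^2$ and its reciprocal both have mean $\sqrt{\pi/2}$. Combining~\eqref{eq:crofton} for $\phi=1$ with Lemma~\ref{lem:slice} for $F=\rho$ gives
\begin{equation}\label{eq:area}
4\sqrt{\pi/2}\int_\Gamma q\,d\Hd^{n-1}=\E\,\#X_i\le2LD .
\end{equation}
By the Cauchy--Schwarz inequality, both integrals in~\eqref{eq:lyy} therefore converge absolutely, and Theorem~\ref{thm:curve} applies.

\paragraph{The mean.}
The interpolation identity in Step~1 holds for every parameter value, so we may differentiate it in $\theta$. We also have
\[
\nabla_\theta\,y_l(f_\theta(\eps))=-V\nabla_\eps\,y_l(f_\theta(\eps))\quad(l\le N),
\qquad
\nabla_uY_l(u)=P_uG^\top\nabla g_l(Gu)\quad(l\le L).
\]
Substituting into Steps 3 and 4 gives $\widehat{\SG}_\theta=\frac1M\sum_i(\alpha_i+\gamma_i)$, where
\[
\alpha_i=-(V\nabla h)(Gv_i),\qquad
\gamma_i=-\frac14\sum_{u\in X_i}\frac{(J\,V\nu)(Gu)}{\rho(G,u)} .
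\]
The product $J\nu$ does not depend on the orientation chosen for $\nu$. By~\eqref{eq:crofton} and~\eqref{eq:curve}, $\E[\alpha_i+\gamma_i\mid G]=\SG_\theta$. Unbiasedness follows from Theorem~\ref{thm:main}(a).

\paragraph{The variance.}
Given $G$, all the $\alpha_i$ and $\gamma_i$ are independent. The law of total variance gives
\[
\Var\widehat{\SG}_\theta\le\Var\SG_\theta+\frac{\E|\alpha_1|^2+\E|\gamma_1|^2}M ,
\]
and $\E|\alpha_1|^2=\E|V\nabla h|^2$. For $\gamma_1$, use the Cauchy--Schwarz inequality with $\#X_1\le2LD$, then~\eqref{eq:crofton}, and then Lemma~\ref{lem:slice} with $F=|JV\nu|^2(Gu)/\rho$:
\[
\E|\gamma_1|^2\le\frac{LD}{8\pi}\,\E\int_{\Gamma_G}\frac{|JV\nu|^2(Gu)}{\rho(G,u)^2}\,\Hd^1(du)
=\frac{LD}2\sqrt{\frac\pi2}\int_\Gamma J^2|V\nu|^2q\,d\Hd^{n-1}.
\]
This is the stated bound. If $|J|\,|V\nu|\le\beta$, then~\eqref{eq:area} bounds the last expression by $\beta^2L^2D^2/4$. \qed

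\end{document}
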